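# Sharp lower bounds for polynomial gossip on percolation clusters and disordered grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berthier, Bach and Gaillard showed that their Jacobi polynomial iteration averages i.i.d. observations with mean square error $t^{-d+o(1)}$ on the supercritical percolation cluster of $\mathbb Z^d$. We prove that, for $d\ge2$, no other polynomial in the same gossip matrix improves even the leading constant of the error averaged over the network. A method that improves the constant at a single agent has unbounded average error. When the links carry i.i.d. weights whose law has a uniform component, however small, on an interval ending at the maximal weight, the lower bound holds at every agent, even if each agent knows the whole network and chooses its own polynomial. This follows from the Stahl–Totik regularity of the spectral measures, which we prove in dimension at least two; the analogous optimality statement fails on the half-line. Finally, on a cluster with edge probability $p$ and density $\vartheta$, the optimal average error asymptotically exceeds the error of local averaging by a factor of at least $(p\vartheta)^{-d/2}$. In the plane, this factor diverges at the percolation threshold.

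## 1. Introduction

In the gossip problem, each agent $v$ of a network holds an observation $\xi_v$, and the agents estimate the mean of the observations by exchanging values with their neighbors. A *polynomial gossip method* outputs $x^t=P_t(W)\xi$ after $t$ rounds, where $W$ is the gossip matrix, $\deg P_t\le t$ and $P_t(1)=1$.

The best polynomial depends on the spectrum of $W$, which the agents do not know. Berthier, Bach and Gaillard [BBG20] replace it with a Jacobi polynomial $\pi_t$ that depends only on the dimension $d$ of the network. On supercritical percolation clusters, they obtain the mean square error $t^{-d+o(1)}$. The exponent is optimal, since it is that of *local averaging*, the exact average over the ball of radius $t$.

Their simulations show two phenomena that the exponent does not explain. On the grid, the Jacobi iteration and the best polynomial iteration have nearly identical curves in linear scale. On percolation clusters, the Jacobi iteration stays further from local averaging than it does on the grid. One may therefore hope that, in a disordered network, a polynomial fitted to the true spectrum closes the gap.

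In this paper, we show that it does not. Let $\vartheta$ be the density of the cluster, $s^2$ the diffusivity of its random walk and $\omega_d$ the volume of the unit ball. For $d\ge 2$, the smallest network-averaged error of a polynomial of degree $t$ is equivalent to
$$
\kappa\,t^{-d},\qquad \kappa=\frac1{\vartheta\,\omega_d\,s^d},\tag{1.1}
$$
and the Jacobi iteration attains it without knowing $\vartheta$ or $s$. After an arbitrarily small continuous perturbation of the link weights, (1.1) is also the smallest error at each individual agent. We then show that local averaging does better by a factor of at least $(p\vartheta)^{-d/2}$.

To our knowledge, the leading constant was previously known only without disorder. Berthier and Li [BL22] compute it for the Jacobi iteration on translation-invariant lattices, and ask what happens on percolation clusters. The tight bounds of [VY22] concern the worst case over a class of spectra, rather than a given network.

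In the language of orthogonal polynomials, the optimal error is the Christoffel function of the spectral measure at the endpoint $1$. Its asymptotics are known for regular measures that are absolutely continuous near the endpoint, with a power-law density [Lub07, DT18]. These theorems do not apply here: the averaged spectral measure of a percolation cluster has a dense set of atoms [CCF+86]. For general measures with a power-law edge, [ELW24] identifies the shape of the optimal polynomial, but on a scale defined through the unknown Christoffel function itself.

The difficulty is that a polynomial can be very large on $[-1,1]$ and still be small on the eigenvalues that matter. On the half-line, this freedom does beat the Jacobi iteration. We exclude it in two steps, neither of which requires knowledge of the spectral type. First, subexponential growth on $[-1,1]$ brings no gain. Second, exponential growth cannot be hidden from the spectral measure when $d\ge2$.

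**Outline of the paper.** Section 2 defines the models. Section 3 gives the lower bound for polynomials of subexponential size. Section 4 removes this restriction in the two settings above and presents the one-dimensional example. Section 5 compares the optimum with local averaging. All proofs are in the appendices.

## 2. Problem setting

Let $d\ge2$ and $a>0$. The edges $e$ of $\mathbb Z^d$ carry i.i.d. weights $c_e$ with law $\nu$ supported in $\{0\}\cup[a,1]$. An edge is *open* if its weight is positive. We assume throughout that $p=\nu([a,1])$ exceeds the percolation threshold $p_c(d)$. The network $G$ is the infinite open cluster, $V$ is its vertex set, and $\vartheta=\mathbb P(0\in V)$.

Let $\mathbf 1_x$ be the indicator vector of $x$, and put $b_e=\mathbf 1_x-\mathbf 1_y$ for $e=\{x,y\}$. The gossip matrix is
$$
W=I-\frac L{2d},\qquad L=\sum_e c_e\,b_eb_e^\top .
$$
It is symmetric and stochastic, with spectrum in $[-1,1]$.

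**Definition 2.1.** We single out two families of laws.

- In the *percolation model*, $\nu=(1-p)\delta_0+p\delta_1$ with $p<1$. This is the network and the matrix studied in [BBG20].
- In the *smoothed model*, $\nu\ge q\cdot\mathrm{Unif}[c_*,1]$ for some $q>0$ and $c_*\in[a,1)$.

The smoothed model includes full grids with uniformly distributed weights. It also includes percolation clusters in which an arbitrarily small fraction of the weights is perturbed by an arbitrarily small amount.

**Measures of performance.** The observations are i.i.d. with variance $1$ and are independent of the network. Let $\mathcal P_t$ be the set of real polynomials of degree at most $t$ with $P(1)=1$. For $P\in\mathcal P_t$, the mean square error of $(P(W)\xi)_v$, given the network, is
$$
\mathcal E_v(P)=\|P(W)\mathbf 1_v\|^2=\int P^2\,d\sigma_v ,
$$
where $\sigma_v$ is the spectral measure of $W$ at $v$. We use this formula to define $\mathcal E_v(P)$ for every real polynomial. The *network error* is
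$$
\bar{\mathcal E}(P)=\mathbb E[\mathcal E_0(P)\mid0\in V].
$$
By the ergodic theorem, almost surely and for all $P$ simultaneously, this is the limit of the average of $\mathcal E_v(P)$ over the agents in $[-n,n]^d$. We write $\|P\|_\infty$ for the maximum of $|P|$ on $[-1,1]$.

**The Jacobi polynomial iteration.** This is the method $x^t=\pi_t(W)\xi$, where $\pi_t\in\mathcal P_t$ is the orthogonal polynomial of degree $t$ for the weight $(1-\lambda)^{d/2}$ on $[-1,1]$.

**Diffusivity.** Let $X_\tau$ be the continuous-time random walk on $G$ with generator $W-I$. Almost surely, $X_\tau/\sqrt\tau$ converges in law to a centered Gaussian with covariance $s^2I$, for a deterministic $s>0$. This defines $\kappa$ in (1.1).

## 3. A lower bound matching the Jacobi polynomial iteration

We first record the performance to be matched. It follows from the local central limit theorem by a standard computation, given in Appendix B.

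**Proposition 3.1.** *Almost surely, $t^d\mathcal E_v(\pi_t)\to\kappa$ for every $v\in V$. Moreover, $t^d\bar{\mathcal E}(\pi_t)\to\kappa$.*

The next theorem holds for every law $\nu$ of Section 2. The polynomials may depend on the network and on the agent.

**Theorem 3.2.** *Almost surely, for every $v\in V$ and every sequence $P_t\in\mathcal P_t$ with $\ln\|P_t\|_\infty=o(t)$,*
$$
\liminf_{t\to\infty}\ t^d\,\mathcal E_v(P_t)\ge\kappa .\tag{3.1}
$$

The proof is in Appendix C. Its aim is to show that the limits of $P_t(\cos(z/t))$ have exponential type at most $1$; the Paley–Wiener theorem then gives (3.1).

The hypothesis on $\|P_t\|_\infty$ does not suffice for this, because growth at angles between $1/t$ and a small constant could increase the type. To control these angles, we multiply $P_t$ by the resolvent between $v$ and the agents that $v$ cannot reach in $t$ rounds. The product is controlled by the error of $P_t$. We then show that this resolvent decays with the same constant $1/s$ at both ends of the range of scales, which leaves no room for growth in between.

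## 4. Best polynomial iterations in disordered networks

We say that a measure $\sigma$ is *regular on $[-1,1]$* if, for every $\varepsilon>0$ and all large $t$,
$$
\|P\|_\infty^2\le e^{\varepsilon t}\int P^2\,d\sigma\qquad\text{whenever }\deg P\le t .
$$
This is regularity in the sense of Stahl and Totik [ST92], with support $[-1,1]$. Under it, bounded error implies the growth hypothesis of Theorem 3.2.

### 4.1. Percolation clusters

**Proposition 4.1.** *In the percolation model, the measure $\mathbb E[\sigma_0\mid 0\in V]$ is regular on $[-1,1]$.*

The proof, in Appendix D, uses finitely supported eigenvectors of the kind found in [CCF+86].

**Corollary 4.2.** *In the percolation model,*
$$
\min_{P\in\mathcal P_t}\bar{\mathcal E}(P)\sim\bar{\mathcal E}(\pi_t)\sim\kappa\,t^{-d}.
$$
*Moreover, almost surely, every sequence $P_t\in\mathcal P_t$ with $\bar{\mathcal E}(P_t)\le e^{o(t)}$ satisfies (3.1) at every $v\in V$.*

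Thus a polynomial method that improves the constant at one agent has an exponentially large network error along a subsequence.

### 4.2. One polynomial for each agent

An agent can also post-process its own history $x_v^0,\dots,x^t_v$ with private coefficients, as in finite-time consensus [SH07]. It then uses its own polynomial, and the behavior of this polynomial elsewhere is irrelevant. The best error available to it is $\min_{P\in\mathcal P_t}\mathcal E_v(P)$.

**Theorem 4.3.** *In the smoothed model, almost surely, $\sigma_v$ is regular on $[-1,1]$ for every $v\in V$.*

**Corollary 4.4.** *In the smoothed model, almost surely, for every $v\in V$,*
$$
\min_{P\in\mathcal P_t}\mathcal E_v(P)\sim\mathcal E_v(\pi_t)\sim\kappa\,t^{-d}.
$$

Both statements are proved in Appendix E. The dimension enters through a counting argument. A box of radius $r$ around $v$ supplies about $r^d$ well-spread eigenvalues, and we show that their weights at $v$ are mostly at least $\exp(-O(r^{5/4}))$. For $r=t^{3/4}$ and $d\ge2$, these weights are $e^{-o(t)}$, while the eigenvalues far outnumber the $t$ zeros of the polynomial.

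### 4.3. The role of the dimension

One-dimensional random operators are classical examples of non-regularity [Sim07]. For gossip, this has the following consequence, proved in Appendix F.

**Proposition 4.5.** *Give the edges of the half-line $\{0,1,\dots\}$ i.i.d. weights in $[a,1]$, not almost surely equal to $1$. Define $W$ and $\pi_t$ with $d=1$. There is $\eta>0$ such that, almost surely,*
$$
\min_{P\in\mathcal P_t}\mathcal E_0(P)=\frac1{t+1},\qquad\liminf_{t\to\infty}\ t\,\mathcal E_0(\pi_t)\ge1+\eta .
$$

## 5. The gap between polynomial gossip and local averaging

We return to $d\ge 2$. Let $B_t(v)$ be the ball of radius $t$ in $G$. Local averaging has error $1/|B_t(v)|$.

**Theorem 5.1.** *For every law $\nu$ of Section 2, almost surely, for every $v\in V$,*
$$
\lim_{t\to\infty}\frac{\kappa\,t^{-d}}{1/|B_t(v)|}\ \ge\ (p\vartheta)^{-d/2}.
$$

The proof is in Appendix G. The dead ends of the cluster slow down the random walk but do not lengthen shortest paths. Removing dead ends to bound transport coefficients is a classical idea, see [CC86].

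**Application to the percolation model.** The simulations of [BBG20] use $p=0.6$ for $d=2$ and $p=0.4$ for $d=3$. For these values, the optimal network error of Corollary 4.2 is asymptotically more than $1.66$ and $3.95$ times the error of local averaging, respectively. In the plane, $\vartheta\to0$ as $p\downarrow1/2$ [Gri99], so the ratio tends to infinity.

## 6. Conclusion

On percolation clusters of dimension at least two, knowing the spectrum of $W$ gives no first-order advantage over knowing $d$, as measured by the network error. In the smoothed model, the same holds agent by agent. Closing the gap to local averaging requires a different matrix or a method that is not polynomial in $W$.

One case remains open. We do not prove Corollary 4.4 in the unperturbed percolation model. There, our bound at an individual agent covers only polynomials of subexponential size, or equivalently those with subexponential network error.

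## Appendix A. Toolbox

The constant $C$ may change from line to line. For a vector, $|\cdot|$ is the Euclidean norm. For a set, it is the cardinality or the Lebesgue measure.

### A.1. The random walk and the graph distance

Let $h_\tau(x,y)=\mathrm P_x(X_\tau=y)$. We use [DG21, Theorem 1], a quantitative form of [BH09], with time rescaled by $2d$. There are random times $T(x)$, with uniformly stretched exponential tails, such that for $x,y\in V$ and $\tau\ge\max(T(x),2d|x-y|)$,
$$
\Big|h_\tau(x,y)-\frac{e^{-|x-y|^2/(2s^2\tau)}}{\vartheta\,(2\pi s^2\tau)^{d/2}}\Big|\le C\tau^{-d/2-1/4}e^{-|x-y|^2/(C\tau)}.\tag{A.1}
$$

By Borel–Cantelli, $\max_{|x|\le Cu}T(x)=o(u^2)$ as $u\to\infty$. By the ergodic theorem, $u^{-d}\sum_{y\in V}\delta_{y/u}$ converges vaguely to $\vartheta$ times Lebesgue measure. Hence, almost surely, for all $\tau,C>0$,
$$
\frac{X_{\tau u^2}-x}u\ \Rightarrow\ s\sqrt\tau\,\mathcal N\quad\text{under }\mathrm P_x,\ \text{uniformly in }x\in V,\ |x|\le Cu,\tag{A.2}
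$$
where $\mathcal N$ is a standard Gaussian vector.

For $y>0$, let $\zeta_y$ be an independent exponential time of rate $\cosh y-1$. Integrating (A.2) gives, as $y\to0$,
$$
y\,(X_{\zeta_y}-x)\ \Rightarrow\ Z\quad\text{under }\mathrm P_x,\ \text{uniformly in }x\in V,\ |x|\le C/y.\tag{A.3}
$$
Here $Z=s\sqrt\zeta\,\mathcal N$, with $\zeta$ exponential of rate $1/2$. The density of $Z/s$ is the kernel of $(1-\Delta)^{-1}$, so $\ln\mathrm P(|Z|\ge K)\sim-K/s$ as $K\to\infty$.

By [GM07], there is a deterministic norm $N$ such that, almost surely, for all $v\in V$,
$$
\operatorname{dist}_G(v,x)/N(x)\to1\qquad(x\in V,\ |x|\to\infty).\tag{A.4}
$$

### A.2. Polynomials

The Remez inequality [BE95, Section 5.1] implies that for each $\varepsilon>0$ there is $m_\varepsilon>0$ such that, whenever $t\ge1$ and $\deg P\le t$,
$$
\big|\{\lambda\in[-1,1]:|P(\lambda)|\ge e^{-\varepsilon t}\|P\|_\infty\}\big|\ge m_\varepsilon.\tag{A.5}
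$$

From [Sze39, Theorems 3.3.1, 7.32.1, 7.32.2 and 8.1.1], the zeros of $\pi_t$ lie in $(-1,1)$, we have $\|\pi_t\|_\infty=1$, and
$$
\pi_t(\cos\theta)^2\le\begin{cases}C(1+t\theta)^{-d-1},&0\le\theta\le\pi/2,\\ Ct^{-d}(1+t(\pi-\theta))^{-1},&\pi/2\le\theta\le\pi.\end{cases}\tag{A.6}
$$
Moreover, locally uniformly on $\mathbb C$,
$$
\pi_t(\cos(z/t))\to j(z)=\Gamma(d/2+1)(2/z)^{d/2}J_{d/2}(z).\tag{A.7}
$$
The function $k\mapsto j(|k|)$ is the Fourier transform of the uniform probability measure on the unit ball of $\mathbb R^d$. In particular, $\ln j(iM)\sim M$ as $M\to\infty$.

## Appendix B. Proof of Proposition 3.1

Let $\hat\sigma_v$ be the image of $\sigma_v$ under $\arccos$. Since $h_\tau(v,v)=\int e^{-\tau(1-\lambda)}d\sigma_v$, estimate (A.1) and Karamata's Tauberian theorem give
$$
\hat\sigma_v([0,u])\sim\vartheta^{-1}\omega_d\,(u/2\pi s)^d\qquad(u\to0).
$$
Consequently, if continuous functions $f_t$ converge uniformly to $f$ on $[0,M]$, then
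$$
t^d\int_{[0,M/t]}f_t(t\theta)^2\,d\hat\sigma_v(\theta)\to\frac1{\vartheta(2\pi s)^d}\int_{|k|\le M}f(|k|)^2\,dk.\tag{B.1}
$$
The bound $\hat\sigma_v([0,u])\le\min(1,e^{1/2}h_{u^{-2}}(v,v))$ also gives $\hat\sigma_v([0,u])\le A_vu^d$ for all $u$, with $A_v=C(1+T(v))^{d/2}$.

We split $t^d\mathcal E_v(\pi_t)$ into three ranges of angles.

- On $[0,M/t]$, we use (A.7) and (B.1). By Plancherel's identity, the limit tends to $\kappa$ as $M\to\infty$.
- On $(M/t,\pi/2]$, estimate (A.6) and a dyadic decomposition bound the contribution by $CA_v/M$.
- On $(\pi/2,\pi]$, estimate (A.6) bounds the upper limit of the contribution by $C\sigma_v(\{-1\})$.

The last quantity is zero. Indeed, $Wf=-f$ forces equality in $\sum_{e=\{x,y\}} c_e(f(x)-f(y))^2\le4d\|f\|^2$. Then $f(x)=-f(y)$ on every edge of $G$, so $f\in\ell^2(V)$ vanishes.

This proves the first claim. The same estimates give $t^d\mathcal E_0(\pi_t)\le CA_0$, and dominated convergence gives the second. ∎

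## Appendix C. Proof of Theorem 3.2

### C.1. The probability of traveling a distance $t$

Fix $v\in V$ and let $H_t(y)=\mathrm P_v(t<|X_{\zeta_y}-v|\le2t)$. By (A.3),
$$
\lim_{M\to\infty}\ \lim_{t\to\infty}\ \frac{-\ln H_t(M/t)}M=\frac1s.\tag{C.1}
$$
The same constant governs small fixed values of $y$.

**Lemma C.1.** *For every $\varepsilon>0$ there is $y_\varepsilon>0$ with the following property. Almost surely, for all $v\in V$, all $\delta\in(0,y_\varepsilon)$ and all large $t$,*
$$
H_t(y)\le e^{-(1-\varepsilon)ty/s}\qquad\text{for }\delta\le y\le y_\varepsilon .
$$

*Proof.* For $x\in\mathbb Z^d$, let $r_R(x,y)$ be the probability that the walk on the cluster of $x$ reaches Euclidean distance $R$ from $x$ before $\zeta_y$. This is non-increasing in $y$, and $H_t(y)\le r_t(v,y)$. It therefore suffices to prove that, for small $\eta>0$ and every sufficiently small rational $y$, almost surely
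$$
r_t(v,y)\le e^{-(1-C\eta)ty/s}\quad\text{for large }t,\tag{C.2}
$$
where $C$ depends only on $d$.

*Good cubes.* Choose $K'$ with $\mathrm P(|Z|<K')>1/2$. Then choose $K>K'$ with $3\,\mathrm P(|Z|\ge K-K')\le e^{-(1-\eta)K/s}$, and set $R=K/y$. Call $x$ *good* if $r_R(x,y)\le e^{-(1-\eta)K/s}$. Partition $\mathbb Z^d$ into cubes of side $\lceil R\rceil$, and call a cube *bad* if it contains a vertex that is not good.

The probability $\varrho$ that a cube is bad tends to $0$ with $y$. To see this, consider the cube at the origin. Almost surely, for small $y$, every $x\in V$ in this cube satisfies
$$
\tfrac12\,r_R(x,y)\le\mathrm P_x\big(y|X_{\zeta_y}-x|\ge K-K'\big)\le\tfrac32\,\mathrm P(|Z|\ge K-K'),
$$
by the strong Markov property and (A.3). A vertex outside $V$ is good unless its finite cluster has radius at least $R$. This event has exponentially small probability [Gri99, Theorems 8.18 and 8.21].

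Call two cubes *close* if they contain vertices at distance at most $R+1$. The state of a cube depends only on the edges within distance $R+1$ of it. Consider sequences of $m$ successively close cubes that start at the cube of $v$. The probability that one of them contains $\eta m$ distinct bad cubes is at most $C^m\varrho^{\eta m/C}$. Fix $y$ small enough that this is at most $2^{-m}$ and that $R\ge1/\eta$. Almost surely, no such sequence exists for large $m$.

*Counting good steps.* Let $x_0=v$, and let $x_{i+1}$ be the next position of the walk at distance at least $R$ from $x_i$. Suppose that the walk reaches distance $t$ before $\zeta_y$, and let $x_0,\dots,x_n$ be the points defined by then. We have $|x_n-v|\ge t-R$.

Traverse this list as follows. From $x_i$ in a cube that is not bad, jump to $x_{i+1}$. From $x_i$ in a bad cube, jump to the point following the last visit of the list to that cube, or to $x_n$ if there is none. Stop at $x_n$, and let $m$ be the number of jumps.

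The jumps start from successively close cubes, and the bad ones among these cubes are distinct. A jump has length at most $CR$ from a bad cube and at most $R+1$ otherwise. Thus $m\ge(t-R)/(CR)$ is large, at most $\eta m$ jumps start from bad cubes, and
$$
t-R\le m(R+1)+C\eta mR .
$$
It follows that the walk completes, before $\zeta_y$, at least $(1-C\eta)t/R$ steps $x_i\to x_{i+1}$ that start from good vertices. By the strong Markov property, each such step is completed with conditional probability at most $e^{-(1-\eta)K/s}$. This proves (C.2). ∎

### C.2. Two lemmas in the half-plane

Let $\mathbb H=\{\operatorname{Im}z>0\}$. Note that $\cos z\notin[-1,1]$ for $z\in\mathbb H$.

**Lemma C.2.** *Let $\varphi,\psi\in\ell^2(V)$ be real and let $\Phi(z)=(\cos z-1)\langle\varphi,(\cos z-W)^{-1}\psi\rangle$. For each $y_0>0$, there is a harmonic function $U\ge0$ on $\mathbb H$ with*
$$
\ln|\Phi|\le U,\qquad U(iy_0)\le\ln2+2\ln(1+\|\varphi\|\|\psi\|).
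$$

*Proof.* By rescaling, assume $\|\varphi\|=\|\psi\|$. Put $\chi_\pm=(\varphi\pm\psi)/2$ and
$$
g(z)=\frac{-i\tan(z/2)}{\tanh(y_0/2)},\qquad g_\pm(z)=-i\tanh(y_0/2)\,\sin z\,\langle\chi_\pm,(\cos z-W)^{-1}\chi_\pm\rangle .
$$
Then $\Phi=g\,(g_+-g_-)$, $g(iy_0)=1$ and $0\le g_\pm(iy_0)\le\|\varphi\|\|\psi\|$.

The three functions have non-negative real part. For $g_\pm$, this follows from the spectral theorem and the identity
$$
\frac{-i\sin z}{\cos z-\cos\theta}=\frac12\sum_\pm\frac{e^{\pm i\theta}+e^{iz}}{e^{\pm i\theta}-e^{iz}}.
$$
When $\operatorname{Re}w\ge0$, we have $|1+w|^2\ge1+|w|^2$. By Cauchy–Schwarz, $U=\ln|(1+g)(1+g_+)(1+g_-)|$ has the required properties. ∎

**Lemma C.3.** *Let $Q$ be entire, and let $S$ be superharmonic on $\mathbb H$ with $S\ge\ln^+|Q|$. Let $0<2y_0\le\delta$ and $\Lambda>0$. Suppose that $S(iy_0)\le Ay_0$, and that $S(iy)\ge A'y$ for $y\in[\delta,\delta e^\Lambda]$. Then, for an absolute constant $C_0$,*
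$$
\frac1\pi\int_{-\delta}^\delta\frac{\ln^+|Q(\theta)|}{\theta^2+y_0^2}\,d\theta\le3\Big(A-A'+\frac{C_0A}\Lambda\Big).
$$

*Proof.* The Riesz and Herglotz representations [AG01] give
$$
S(z)=\alpha\operatorname{Im}z+\frac1\pi\int_{\mathbb R}\frac{\operatorname{Im}z}{|z-\theta|^2}\,dm(\theta)+\int_{\mathbb H}\ln\Big|\frac{z-\bar w}{z-w}\Big|\,dn(w),
$$
with $\alpha\ge0$ and positive measures $m,n$. The first two terms form the greatest subharmonic minorant of $S$, so they dominate $\ln^+|Q|$. Letting $\operatorname{Im}z\to0$ gives $dm\ge\ln^+|Q|\,d\theta$.

Consider the non-increasing function
$$
\Psi(y)=\alpha+\frac1\pi\int\frac{dm(\theta)}{\theta^2+y^2}+\int\frac{2\operatorname{Im}w}{|w|^2+y^2}\,dn(w).
$$
At $z=iy$, the logarithmic kernel equals $\operatorname{artanh}\big(2y\operatorname{Im}w/(y^2+|w|^2)\big)$. The function $k(u)=u^{-1}\operatorname{artanh}u-1$ is non-negative and increasing. Hence, for $y\ge y_0$,
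$$
0\le\frac{S(iy)}y-\Psi(y)\le\int\frac{2\operatorname{Im}w}{|w|^2+y_0^2}\ k\Big(\frac{2y|w|}{y^2+|w|^2}\Big)\,dn(w).
$$
In particular, $\Psi(y_0)\le A$.

The constant $C_0=\int_0^\infty k\big(\frac{2x}{1+x^2}\big)\frac{dx}x$ is finite. Integrating the last display against $dy/y$ over $[\delta,\delta e^\Lambda]$ gives $\Lambda A'\le\Lambda\Psi(\delta)+C_0A$. Therefore
$$
\Psi(y_0)-\Psi(\delta)\le A-A'+C_0A/\Lambda .
$$
We conclude by noting that, for $|\theta|\le\delta$,
$$
\frac1{\theta^2+y_0^2}-\frac1{\theta^2+\delta^2}\ge\frac38\cdot\frac1{\theta^2+y_0^2}.\qquad∎
$$

### C.3. End of the proof

We work on the almost sure event where the preceding results hold; it does not depend on the polynomials. We may restrict to a subsequence along which $t^d\mathcal E_v(P_t)\to\ell<\infty$, and we must show that $\ell\ge\kappa$.

**Reduction to real zeros.** Write $P_t(\lambda)=\prod_i(1-\beta_i(1-\lambda))$. Replacing each $\beta_i$ by $\max(\operatorname{Re}\beta_i,0)$ does not increase $|P_t|$ on $[-1,1]$, so we may assume $\beta_i\ge0$. Set $Q_t(z)=P_t(\cos z)$. Since $|1-\cos z|\le\cosh|z|-1$,
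$$
|Q_t(z)|\le Q_t(i|z|).\tag{C.3}
$$

**A superharmonic majorant.** Fix $\varepsilon\in(0,1)$ and $M>0$, and let $y_0=M/t$. Let $\varphi$ be the indicator of $\{w\in V:t<|w-v|\le2t\}$, and define
$$
F(z)=(\cos z-1)\langle\varphi,(\cos z-W)^{-1}\mathbf 1_v\rangle .
$$
Then $F(iy)=H_t(y)>0$.

If $\deg P\le t$, then $(P(\lambda)-P(W))(\lambda-W)^{-1}$ is a polynomial in $W$ of degree less than $t$. It therefore maps $\mathbf 1_v$ to a vector orthogonal to $\varphi$, and
$$
P(\cos z)F(z)=(\cos z-1)\langle\varphi,(\cos z-W)^{-1}P(W)\mathbf 1_v\rangle .
$$
For $P=P_t$ and for $P=\pi_t$, the product $\|\varphi\|\,\|P(W)\mathbf 1_v\|$ is bounded in $t$. Lemma C.2 gives non-negative harmonic functions
$$
U_1\ge\ln|Q_tF|,\qquad U_2\ge\ln|\pi_t(\cos z)F|,
$$
whose values at $iy_0$ are bounded independently of $t$ and $M$.

The function $U_3(z)=t\operatorname{Im}z-\ln|\pi_t(\cos z)|$ is also harmonic on $\mathbb H$. It is non-negative, because $e^{itz}\pi_t(\cos z)$ is a polynomial in $e^{iz}$ bounded by $1$ on the unit circle. By (A.7), $U_3(iy_0)\to M-\ln j(iM)$, which is $o(M)$ as $M\to\infty$.

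Set
$$
S=U_1+U_2+U_3-\ln|F| .
$$
This function is superharmonic. It dominates $\ln|Q_t|$ by the choice of $U_1$, and it is non-negative by the choice of $U_2$ and $U_3$.

**The exponential type.** By (C.1), there is $M_\varepsilon$ such that, for each $M\ge M_\varepsilon$ and all large $t$,
$$
S(iy_0)\le(1+\varepsilon)M/s .
$$
Take $\Lambda=1/\varepsilon$ and $\delta=y_\varepsilon e^{-\Lambda}$. By Lemma C.1, $S(iy)\ge-\ln H_t(y)\ge(1-\varepsilon)ty/s$ on $[\delta,\delta e^\Lambda]$ for large $t$. Lemma C.3, with $A=(1+\varepsilon)t/s$ and $A'=(1-\varepsilon)t/s$, gives
$$
\frac{y_0}\pi\int_{-\delta}^\delta\frac{\ln^+|Q_t(\theta)|}{\theta^2+y_0^2}\,d\theta\le C\varepsilon M,
$$
where $C$ depends only on $s$.

The same integral over $|\theta|>\delta$ is at most $\frac{2M}{\pi\delta t}\ln\|P_t\|_\infty$, which tends to $0$ by hypothesis. Poisson's inequality for the bounded analytic function $e^{itz}Q_t(z)$ now yields
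$$
\limsup_{t}\ \ln Q_t(iM/t)\le(1+C\varepsilon)M\qquad(M\ge M_\varepsilon).
$$
By (C.3) and Montel's theorem, a subsequence of $Q_t(z/t)$ converges locally uniformly to an even entire function $f$. It satisfies $f(0)=1$ and $|f(z)|\le C_\varepsilon e^{(1+\varepsilon)|z|}$ for every $\varepsilon>0$. By (B.1),
$$
\ell\ge\frac1{\vartheta(2\pi s)^d}\int_{\mathbb R^d}f(|k|)^2\,dk .
$$

**The extremal problem.** The function $k\mapsto f(\sqrt{k\cdot k})$ is entire on $\mathbb C^d$ and square-integrable on $\mathbb R^d$. Moreover,
$$
|k\cdot k|^{1/2}\le\max\{|k\cdot x|:x\in\mathbb R^d,\ |x|\le1\},
$$
as one sees by multiplying $k$ by a phase so that $0\le k\cdot k\le|\operatorname{Re}k|^2$. By the Paley–Wiener theorem [SW71, Theorem III.4.9], this function is the Fourier transform of some $g\in L^2$ supported in the unit ball. Thus
$$
1=\Big|\int g\Big|^2\le\omega_d\|g\|_2^2=\frac{\omega_d}{(2\pi)^d}\int_{\mathbb R^d} f(|k|)^2\,dk,
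$$
and $\ell\ge\kappa$. ∎

## Appendix D. Proofs of Proposition 4.1 and Corollary 4.2

Fix $\varepsilon>0$. Choose an integer $k\ge2$ with $1-\cos(\pi/k)<m_\varepsilon/4$.

**Finitely supported eigenvectors.** For odd $n\ge3$, let $\Lambda=\{1,\dots,n\}\times\{1,\dots,k\}^{d-1}$. Consider the event that:

- all edges inside $\Lambda$ are open;
- exactly one edge leaving $\Lambda$ is open, and it starts from a vertex with first coordinate $(n+1)/2$;
- $\Lambda\subset V$.

This event has probability at least $\vartheta\min(p,1-p)^{C|\Lambda|}$. Indeed, enlarge $\Lambda$ by one layer and require all edges within the added shell to be open. The shell is connected since $d\ge2$. Independently, it is joined to infinity outside the enlarged box with probability at least $\vartheta$.

Let $0<j_1<n$ be odd and let $0\le j_2,\dots,j_d<k$. The function
$$
\psi(x)=\cos\frac{\pi j_1(x_1-1/2)}n\ \prod_{i=2}^d\cos\frac{\pi j_i(x_i-1/2)}k
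$$
is an eigenvector of the Laplacian of $\Lambda$, and it vanishes when $x_1=(n+1)/2$. On the event above, its extension by zero is therefore an eigenvector of $W$, with eigenvalue
$$
\lambda=\frac1d\Big(\cos\frac{\pi j_1}n+\sum_{i=2}^d\cos\frac{\pi j_i}k\Big).\tag{D.1}
$$
Translate $\Lambda$ so that $\psi^2$ is maximal at the origin. Then $\sigma_0(\{\lambda\})\ge1/|\Lambda|$ on the event, so $\bar{\mathcal E}(P)\ge e^{-C_kn}P(\lambda)^2$ for all $P$. Let $\Sigma_t$ be the set of the numbers (D.1) with $n\le\varepsilon t/C_k$.

**Density of the eigenvalues.** We claim that $t\operatorname{dist}(\lambda,\Sigma_t)\to0$ for all but countably many $\lambda\in[-\cos(\pi/k),1]$.

Apart from countably many exceptions, we can write $d\lambda=\cos\pi\alpha+\sum_{i\ge2}\cos(\pi j_i/k)$ with $\alpha\in(0,1)$ irrational. For odd $n$, the numbers $n\alpha$ modulo $2$ form an orbit of an irrational rotation. So, for each $\eta>0$, the odd $n$ for which $n\alpha$ is within $\eta$ of an odd integer $j_1$ have bounded gaps. For large $t$, one of them lies in $[\varepsilon t/(2C_k),\varepsilon t/C_k]$, and $|\alpha-j_1/n|\le2C_k\eta/(\varepsilon t)$. As $\eta$ is arbitrary, the claim follows.

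**Regularity.** Let $P\ne0$ have degree at most $t$, and let $A$ be the set in (A.5). It is a union of intervals with at most $2t+2$ endpoints. Put $\eta=m_\varepsilon/32$.

The points within $\eta/t$ of an endpoint have measure at most $m_\varepsilon/4$. By the claim, the points of $[-1,1]$ farther than $\eta/t$ from $\Sigma_t$ have measure less than $m_\varepsilon/2$ for large $t$, independently of $P$. Some point of $A$ belongs to neither set, so $A$ meets $\Sigma_t$. Hence
$$
\bar{\mathcal E}(P)\ge e^{-3\varepsilon t}\|P\|_\infty^2,
$$
which proves Proposition 4.1. ∎

**Proof of Corollary 4.2.** If $\bar{\mathcal E}(P_t)\le e^{o(t)}$, Proposition 4.1 gives $\ln\|P_t\|_\infty=o(t)$, and Theorem 3.2 applies. This covers the minimizers of $\bar{\mathcal E}$ over $\mathcal P_t$, which are deterministic. For these, Fatou's lemma gives $\liminf t^d\bar{\mathcal E}(P_t)\ge\kappa$. Proposition 3.1 gives the matching upper bound. ∎

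## Appendix E. Proofs of Theorem 4.3 and Corollary 4.4

### E.1. Preliminaries

We realize $\nu$ by declaring each edge *soft* independently with probability $q$, and giving soft edges uniform weights on $[c_*,1]$. The graph $G$ does not depend on the values of the soft weights.

Throughout, $r$ is a power of $2$. Let $L_r$ be the finite matrix $\sum c_eb_eb_e^\top$, where the sum is over the edges inside $[-r^2,r^2]^d$. Its spectrum lies in $[0,4d]$. Let $\mu^r_e$ and $\mu_e$ be the spectral measures of $L_r$ and $L$ at the vector $b_e$. Let $S_r$ be the set of soft edges of $G$ inside $[-r,r]^d$, and define
$$
\rho_r=r^{-d}\sum_{e\in S_r}\mu_e^r .
$$
For $e\in S_r$, the moments of $\mu_e^r$ and $\mu_e$ of any fixed order agree once $r$ is large. The ergodic theorem, applied to each moment, shows that almost surely
$$
\rho_r\ \Rightarrow\ \rho=2^d\sum_e\mathbb E\big[\mathbf 1\{e\text{ is a soft edge of }G\}\,\mu_e\big],
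$$
where the sum is over the $d$ edges leaving the origin in the positive directions.

### E.2. The eigenvalues are well spread

**Lemma E.1.** *Almost surely, for large $r$, every interval $J$ satisfies $\rho_r(J)\le C(|J|+r^{-3/2})$. In particular, $\rho$ has a bounded density.*

*Proof.* We use [GV07, Lemma 2]: if $A$ is an $n\times n$ matrix with $\operatorname{Im}A>0$, then
$$
\int_{\mathbb R^n}\det\operatorname{Im}\,(\operatorname{diag}(c)-A)^{-1}\,dc\le\pi^n .
$$
Condition on everything except the soft weights. Let $\eta=r^{-3/2}$ and $z=E+i\eta$. Let $B$ be the matrix with columns $(b_e)_{e\in S_r}$, and set
$$
Y=\eta\operatorname{Im}B^\top(L_r-z)^{-1}B=B^\top\frac{\eta^2}{(L_r-E)^2+\eta^2}\,B .
$$
Then $0\le Y\le4d$ and $\operatorname{tr}Y\ge\frac12r^d\rho_r([E-\eta,E+\eta])$.

Consider a principal minor $\det Y_S$, and let $B_S$ be formed by the corresponding columns. If they are linearly dependent, the minor vanishes. Otherwise, let $L^0$ be $L_r$ with the weights of $S$ set to zero, and let $\Gamma=B_S^\top(L^0-z)^{-1}B_S$. Then $\operatorname{Im}(-\Gamma^{-1})>0$, and the resolvent identity gives
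$$
B_S^\top(L_r-z)^{-1}B_S=\big(\operatorname{diag}(c_e)_{e\in S}+\Gamma^{-1}\big)^{-1}.
$$
Thus $\mathbb E\det Y_S\le(\pi\eta/(1-c_*))^{|S|}$.

Summing over $S$ gives $\mathbb E\det(I+Y)\le e^{C\eta r^d}$. On the other hand, $\det(I+Y)\ge\exp(\operatorname{tr}Y/(1+4d))$. By Markov's inequality, $\operatorname{tr}Y\le C'\eta r^d$ outside an event of probability at most $e^{-\eta r^d}$. Since $d\ge2$, this is at most $e^{-\sqrt r}$. A union bound over $E\in\eta\mathbb Z\cap[0,4d]$ and Borel–Cantelli finish the proof. ∎

The next lemma is a positivity statement in the spirit of [Weg81].

**Lemma E.2.** *If $A\subset[0,4d]$ is a Borel set with $|A|>0$, then $\rho(A)>0$.*

*Proof.* Choose $h>0$ and a small interval $J=(E_1,E_2)$ around a density point of $A$ in $(0,4d)$, so that
$$
\frac{E_2}{1-h}<\min\Big(\frac{E_1}{c_*+h},\,4d\Big).
$$
Let $\Lambda$ be a cube of side $l$. Let $n_\Lambda(E)$ count the eigenvalues at most $E$ of its unit-weight Laplacian. As $l\to\infty$, $l^{-d}n_\Lambda$ converges to a function that is strictly increasing on $[0,4d]$.

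Give the edges inside $\Lambda$ the weights $u_e+x$, with $u_e\in[c_*,c_*+h]$ and $0\le x\le x_1:=1-h-c_*$. The other weights are arbitrary. For $r$ large, let $n_x$ be the eigenvalue counting function of the resulting matrix $L_r$. Deleting the edges that leave $\Lambda$ is a perturbation of rank at most $Cl^{d-1}$. By the min–max principle, for $E\in J$,
$$
n_0(E)-n_{x_1}(E)\ge n_\Lambda\Big(\frac{E_1}{c_*+h}\Big)-n_\Lambda\Big(\frac{E_2}{1-h}\Big)-Cl^{d-1}.
$$
Fix $l$ so large that the right side is at least $1$.

Let $f\ge0$ be smooth and supported in $J$, with primitive $\Phi$. We have $\frac d{dx}\operatorname{tr}\Phi(L_r)=\sum_{e\subset\Lambda}\int f\,d\mu_e^r$. Hence
$$
\int_0^{x_1}\sum_{e\subset\Lambda}\int f\,d\mu^r_e\,dx=\int f(E)\,(n_0(E)-n_{x_1}(E))\,dE\ge\int f(E)\,dE .
$$
Letting $r\to\infty$ shows that the measure $\int_0^{x_1}\sum_{e\subset\Lambda}\mu_e\,dx$ dominates Lebesgue measure on $J$.

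With positive probability, all edges inside $\Lambda$ are soft and $\Lambda\subset V$. Suppose that $\rho(A)=0$. On this event, for almost every configuration outside $\Lambda$, we would have $\sum_{e\subset\Lambda}\mu_e(A)=0$ for Lebesgue-almost all weights inside $\Lambda$, and hence for almost all $(u,x)$. This gives $|A\cap J|=0$, a contradiction. ∎

### E.3. The eigenvalues are visible from $v$

Let $\sigma^r$ be the spectral measure of $L_r$ at $\mathbf 1_v$. The following lemma is a quantitative counterpart of the cyclicity argument of [Sim94].

**Lemma E.3.** *Almost surely, for every $v\in V$, there are positive measures $\rho'_r\le\rho_r$ such that*
$$
(\rho_r-\rho'_r)(\mathbb R)\to0,\qquad \rho'_r\le Ce^{2r^{5/4}}\sigma^r .
$$

*Proof.* It suffices to treat a fixed $v\in\mathbb Z^d$, on the event $v\in V$. For $e\in S_r$, define the rational functions
$$
m(z)=\langle b_e,(L_r-z)^{-1}b_e\rangle,\qquad n(z)=\langle\mathbf 1_v,(L_r-z)^{-1}b_e\rangle,\qquad R_e=n/m .
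$$
Changing $c_e$ multiplies $(L_r-z)^{-1}b_e$ by a scalar, so $R_e$ does not depend on $c_e$.

Let $E$ be an atom of $\mu_e^r$, with spectral projector $\Pi$. Comparing residues gives $R_e(E)=\langle\mathbf 1_v,\Pi b_e\rangle/\|\Pi b_e\|^2$. By Cauchy–Schwarz, $R_e^2\,\mu_e^r\le\sigma^r$. Set
$$
N_e=\{E\in[0,4d]:|R_e(E)|\le e^{-r^{5/4}}\},\qquad\rho'_r=r^{-d}\sum_{e\in S_r}\mathbf 1_{N_e^c}\,\mu_e^r .
$$
The second assertion follows. It remains to bound the discarded mass.

By (A.4), there is a deterministic $C_1$ such that, for large $r$, every $e\in S_r$ is within graph distance $C_1r$ of $v$. We claim that this condition implies
$$
|N_e|\le Cr^{-1/4}.\tag{E.1}
$$

Boole's identity states that the Cauchy transform of a finite positive atomic measure exceeds $u$ in modulus on a subset of $\mathbb R$ of measure $2\cdot\text{mass}/u$. By polarization,
$$
|\{|m|>u\}|+|\{|n|>u\}|\le C/u .
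$$
Let $\omega$ be the arcsine law on $[0,4d]$. It satisfies $|A|/C\le\omega(A)\le C|A|^{1/2}$ for $A\subset[0,4d]$. Hence $\int\ln^+|n|\,d\omega\le C$.

Since $G$ is bipartite, the endpoints of $e$ are at distances $k$ and $k+1$ from $v$, for some $k\le C_1r$. The expansion of $n$ at infinity therefore starts with $-\langle\mathbf 1_v,L_r^kb_e\rangle z^{-k-1}$. The shortest paths lie in $[-r^2,r^2]^d$ and all contribute with the same sign, so this coefficient has modulus at least $a^k$.

The rational function $w^{-k-1}n(2d+d(w+w^{-1}))$ has no pole in the open unit disk. Jensen's formula gives
$$
\int\ln|n|\,d\omega\ge\ln(a^kd^{-k-1})\ge-Cr .
$$
Thus $\int\ln^-|n|\,d\omega\le Cr$, and $\{|n|\le e^{-r^{5/4}/2}\}\cap[0,4d]$ has measure at most $Cr^{-1/4}$. Up to finitely many points, $N_e$ is contained in the union of this set and $\{|m|\ge e^{r^{5/4}/2}\}$. This proves (E.1).

Finally, the spectral averaging formula [SW86] reads $\int_{\mathbb R}\mu_e^r(A)\,dc_e=|A|$ for every Borel set $A$. Neither $N_e$ nor $k$ depends on $c_e$. Hence the expected mass discarded from the edges with $k\le C_1r$ is at most $Cr^{-1/4}$. This is summable over powers of $2$, so the discarded mass tends to zero almost surely. ∎

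### E.4. End of the proof

Suppose that $\sigma_v$ is not regular. Then, for some $\varepsilon>0$ and infinitely many $t$, there is a polynomial $P_t$ of degree at most $t$ with
$$
\|P_t\|_\infty=1,\qquad\mathcal E_v(P_t)\le e^{-7\varepsilon t}.
$$
Put $u_t(E)=t^{-1}\ln|P_t(1-E/2d)|$ for $E\in[0,4d]$.

The functions $\ln\frac{|E-\alpha|}{1+|\alpha|}$, $\alpha\in\mathbb C$, together with $0$, form a compact subset of $L^1(0,4d)$. Their closed convex hull is compact, and it contains $u_t$ up to an additive constant. These constants are bounded, since (A.5) gives $-\varepsilon\le u_t\le0$ on a set of measure at least $m_\varepsilon$.

Along a subsequence, therefore, $u_t\to u$ in $L^1$. By (A.5) again, $A=\{u>-2\varepsilon\}$ has positive measure. Lemma E.2 gives $\rho(A)>0$.

Let $\eta>0$, and let $J\subset(0,4d)$ be a finite union of open intervals with $|A\triangle J|\le\eta$. Let $r$ be the power of $2$ in $[t^{3/4},2t^{3/4})$. By weak convergence and Lemma E.1,
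$$
\liminf\rho_r(J)\ge\rho(A)-C\eta .
$$
The set $J\cap\{u_t<-3\varepsilon\}$ is a union of $O(t)$ intervals of total length at most $\eta+o(1)$. Since $tr^{-3/2}\to0$, Lemma E.1 bounds its $\rho_r$-measure by $C\eta+o(1)$. Taking $\eta$ small and using Lemma E.3, we obtain
$$
\liminf\ \rho'_r(\{u_t\ge-3\varepsilon\})>0 .
$$

For large $t$ we have $r^2>t+|v|+1$, so $P_t(W)\mathbf 1_v$ can be computed with $L_r$ in place of $L$. Therefore, for some $c>0$,
$$
\mathcal E_v(P_t)=\int e^{2tu_t}\,d\sigma^r\ge c\,\exp(-6\varepsilon t-2r^{5/4}).
$$
Since $r^{5/4}=O(t^{15/16})$, this is a contradiction. Theorem 4.3 is proved. ∎

**Proof of Corollary 4.4.** The minimizers of $\mathcal E_v$ over $\mathcal P_t$ have error at most $1$. By Theorem 4.3, they satisfy the hypothesis of Theorem 3.2. Proposition 3.1 gives the matching upper bound. ∎

## Appendix F. Proof of Proposition 4.5

Let $c_n$ be the weight of $\{n-1,n\}$. The matrix $W$ is tridiagonal, so there are polynomials $p_n$ of degree $n$ with $p_n(W)\mathbf 1_0=\mathbf 1_n$. They are orthonormal for $\sigma_0$, and summing the entries gives $p_n(1)=1$. The polynomial $\frac1{t+1}\sum_{n\le t}p_n$ performs local averaging exactly. Its error is $1/(t+1)$, which is minimal by Cauchy–Schwarz.

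The leading coefficient of $p_n$ is $\prod_{i\le n}(2/c_i)$. By the law of large numbers, it exceeds $(2\beta)^n$ for large $n$, with a deterministic $\beta>1$. Choose $R$ with $2\beta(R-1)>2R+1$.

On the circle $|z|=R$, we have $|p_n(z)|\ge(2\beta(R-1))^n$, since the zeros of $p_n$ lie in $[-1,1]$. The Bernstein–Walsh inequality gives $|\pi_t(z)|\le(2R+1)^t$ on the same circle. By orthogonality,
$$
p_n(z)\int\frac{p_n(\lambda)}{z-\lambda}\,d\sigma_0(\lambda)=\int\frac{p_n(\lambda)^2}{z-\lambda}\,d\sigma_0(\lambda).
$$
Cauchy's formula for $\pi_t$ then yields
$$
|\langle\mathbf 1_n,\pi_t(W)\mathbf 1_0\rangle|=\Big|\int\pi_tp_n\,d\sigma_0\Big|\le\frac R{R-1}\cdot\frac{(2R+1)^t}{(2\beta(R-1))^n}.
$$
For some deterministic $\eta>0$, this is exponentially small in $t$, uniformly over $n\ge t/(1+\eta)$. The entries with $n<t/(1+\eta)$ thus sum to $1+o(1)$, and Cauchy–Schwarz concludes. ∎

## Appendix G. Proof of Theorem 5.1

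Let $K$ be the unit ball of the norm $N$. By (A.4) and the ergodic theorem, $|B_t(v)|\sim\vartheta|K|t^d$. The limit in the theorem therefore equals $|K|/(\omega_ds^d)$, and we must show that
$$
s^2\,(\omega_d/|K|)^{2/d}\le p\vartheta.\tag{G.1}
$$

**Dead ends.** A *dead end* is a finite connected subset of $V$ joined to the rest of $G$ by a single edge. Two dead ends that intersect or are adjacent are nested.

Let $\gamma_m$ be the probability that a given edge $e=\{x,y\}$ belongs to $G$ and has no endpoint in a dead end of size at most $m$. If neither endpoint lies in any dead end, Menger's theorem provides two edge-disjoint infinite open paths that avoid $e$, one from $x$ and one from $y$. The van den Berg–Kesten inequality [Gri99, Section 2.3] then gives
$$
\lim_{m\to\infty}\gamma_m\le p\vartheta^2.\tag{G.2}
$$

**A test function.** Fix $m$. For $x\in V$, take the largest dead end of size at most $m$ that contains $x$, and let $\hat x$ be the outside vertex to which it is attached. If there is no such dead end, let $\hat x=x$. Set
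$$
f_n(x)=\big(1-\operatorname{dist}_G(v,\hat x)/n\big)_+,\qquad g=(1-N)_+ .
$$
By (A.4), $\sup_{x\in V}|f_n(x)-g(x/n)|\to0$.

The function $f_n$ is constant across every edge of $G$ that touches a dead end of size at most $m$. It varies by at most $1/n$ across the other edges of $G$. By the ergodic theorem, at most $(d\gamma_m|K|+o(1))n^d$ of these other edges meet its support. Hence
$$
\langle f_n,(I-W)f_n\rangle\le\big(\tfrac12\gamma_m|K|+o(1)\big)\,n^{d-2}.
$$

By the spectral theorem, for $\tau>0$,
$$
\frac12\sum_{x\in V}\mathrm E_x\big[(f_n(X_{\tau n^2})-f_n(x))^2\big]=\langle f_n,(I-e^{\tau n^2(W-I)})f_n\rangle\le\tau n^2\langle f_n,(I-W)f_n\rangle .
$$
Dividing by $n^d$ and using (A.2) gives
$$
\vartheta\int_{\mathbb R^d}\mathrm E\big[(g(x+s\sqrt\tau\,\mathcal N)-g(x))^2\big]\,dx\le\tau\gamma_m|K| .
$$
Divide by $\tau$ and let $\tau\to0$, using Fatou's lemma. Then let $m\to\infty$, using (G.2). We obtain
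$$
s^2\int|\nabla g|^2\le p\vartheta\,|K|.\tag{G.3}
$$

**Isoperimetry.** By the coarea formula and the isoperimetric inequality,
$$
\int|\nabla g|=\frac{\operatorname{Per}(K)}d\ge\omega_d^{1/d}|K|^{1-1/d}.
$$
Since $g$ is supported in $K$, Cauchy–Schwarz gives $\int|\nabla g|^2\ge\omega_d^{2/d}|K|^{1-2/d}$. Together with (G.3), this proves (G.1). ∎
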